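# A sharp Bennett type maximal inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bennett-Orlicz norm of Wellner (2017) yields a bound for the expected maximum of $m$ sums of independent bounded random variables. Later work showed that bounds of this type have the right order in the worst case. We determine the worst case up to an additive constant. Let $S$ be a sum of independent centered random vectors in $[-b,b]^m$, with coordinate variances at most $\nu b^2$. We show that $E\max_j|S_j|\le b\,E\max_j|\Pi_j|+Cb$, where the $\Pi_j$ are independent centered Poisson$(\nu)$ variables and $C$ is absolute. The first term is attained in a limit. The main step is an inequality of Šidák type for bounded sums, with an error that depends on neither the dimension nor the covariance matrix.

## 1. The Bennett-Orlicz norm and maxima of sums

For $x\ge0$ and $L>0$ put
$$h_2(x)=(1+x)\log(1+x)-x,\qquad \Psi_2(x;L)=\exp\{2L^{-2}h_2(Lx)\}-1 .$$
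The *Bennett-Orlicz norm* of a random variable $Z$ is $\|Z\|_{\Psi_2(\cdot;L)}=\inf\{c>0:E\Psi_2(|Z|/c;L)\le1\}$. Wellner (2017) introduced it to refine the Bernstein-Orlicz norm of van de Geer and Lederer (2013). His maximal inequality is the following.

**Lemma 1.1** (Wellner (2017), Lemma 3.3). *If $\|Z_j\|_{\Psi_2(\cdot;L)}\le\tau$ for $j\le m$, then $E\max_j|Z_j|\le\tau\Psi_2^{-1}(m;L)$.*

Equality holds for $Z_j=\tau\Psi_2^{-1}(m;L)1_{A_j}$ when the $A_j$ are disjoint events of probability $1/m$. Any improvement must therefore use more than the norms. We work in the setting of Bennett's inequality, for which the norm was designed. Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^m$, let $S=\sum_iX_i$, and assume that
$$EX_{ij}=0,\qquad |X_{ij}|\le b,\qquad \operatorname{Var}(S_j)\le\nu b^2\qquad\text{for all } i,j. \tag{1.1}$$
The coordinates of each $X_i$ may be arbitrarily dependent. Bennett's inequality and Lemmas 3.2 and 3.3 of Wellner (2017) give
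$$E\|S\|_\infty\le b\nu\,h_2^{-1}\big(3\log(1+m)/\nu\big). \tag{1.2}$$
Theorem 2.5 of Boucheron, Lugosi and Massart (2013) replaces $3\log(1+m)$ by $\log(2m)$. Basu and Kuchibhotla (2025) showed that the Bennett bound, truncated at $nb$, is optimal up to a constant factor unless the variance is very small. They and Chang (2026) also study the worst case for unbounded summands.

Our aim is to remove the constant factor and all unbounded lower order losses. Let $\Pi,\Pi_1,\Pi_2,\dots$ be independent, with $\Pi+\nu$ and each $\Pi_j+\nu$ distributed as Poisson$(\nu)$. Define
$$\mathcal P(m,\nu)=E\max_{j\le m}|\Pi_j|=\int_0^\infty\{1-P(|\Pi|\le x)^m\}\,dx .$$

**Theorem 1.1.** *There is an absolute constant $C$ such that, for all $m\ge1$ and $b,\nu>0$,*
$$b\,\mathcal P(m,\nu)\ \le\ \sup E\|S\|_\infty\ \le\ b\,\mathcal P(m,\nu)+Cb .$$
*The supremum is over all $n$ and all independent $X_1,\dots,X_n$ satisfying (1.1).*

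For the normalized sum $S/\sqrt n$, the additive term is $Cb/\sqrt n$ however large $m$ is. The theorem rests on a comparison that holds for each individual sum.

**Theorem 1.2.** *Assume (1.1), and suppose that $S_1,\dots,S_m$ have equal variances. Let $S^*$ have independent coordinates, with $S_j^*$ distributed as $S_j$. Then, for an absolute constant $C$,*
$$E\|S\|_\infty\le E\|S^*\|_\infty+Cb .$$

For Gaussian vectors this holds with no error term, by the inequality of Šidák (1967).

For the lower bound in Theorem 1.1, let all $X_{ij}/b$ be independent centered Bernoulli$(\nu/n)$ variables, let $n\to\infty$, and apply Fatou's lemma.

For the upper bounds we take $b=1$. We also assume that $\operatorname{Var}(S_j)=\nu$ for every $j$. In Theorem 1.1 this is arranged by appending independent centered summands, which can only increase $E\|S\|_\infty$. Put
$$\ell=\log(3m),\qquad \theta=\sqrt{\ell/\nu}.$$
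The difficult range is $\theta\le\theta_0$, where $\theta_0\le1/10$ is a sufficiently small absolute constant.

Section 2 proves a Gaussian product inequality that allows shifts. Section 3 replaces part of $S$ by a Gaussian vector at bounded cost, and Section 4 gives one-dimensional tail estimates. Section 5 proves both theorems for $\theta\le\theta_0$ by conditioning on the non-Gaussian part. Section 6 treats $\theta>\theta_0$, and Section 7 gives comparisons with earlier results.

The letters $c,C$ denote positive absolute constants that may change from line to line. The same applies to the constants in $O(\cdot)$ and $\asymp$. Before Section 6 they do not depend on the choice of $\theta_0$.

## 2. A product inequality for shifted Gaussian vectors

Let $g$ be standard normal, and let $f:\mathbb R\to(0,1]$ be a log-concave Schwartz function. Set
$$\psi(u)=\log Ef(u+g),\qquad p(u)=1-e^{\psi(u)} .$$
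By Prékopa's theorem that marginals of log-concave functions are log-concave, $\psi$ is concave. On the other hand,
$$\psi(u+a)+a^2/2=\log E[f(u+g)e^{ag}]\quad\text{is convex in }a. \tag{2.1}$$
For a covariance matrix $\rho$ with pseudo-inverse $\rho^+$, and $z$ in the range of $\rho$, write $|z|_\rho^2=z^T\rho^+z$.

The next inequality is related to the correlation inequalities for centered log-concave functions of Nakamura and Tsuji (2025) and Mulgund (2026). We give a direct proof of the form we need.

**Proposition 2.1.** *Let $Y\sim N(0,\rho)$ in $\mathbb R^m$, with $\rho_{jj}=1$. For $u\in\mathbb R^m$ and $z$ in the range of $\rho$,*
$$\log E\prod_jf(u_j+Y_j)\ \ge\ \sum_j\inf_{a\in\mathbb R}\Big\{\psi(u_j+a)+\tfrac12(a-z_j)^2\Big\}-\tfrac12|z|_\rho^2 .$$

**Proof.** Let $Y(t)\sim N(0,t\rho+(1-t)I)$ and $\Phi(t,y)=\log E\prod_jf(y_j+Y_j(t))$. Fix $y$ and $0<t<1$. Let $\tilde E$ denote expectation under the law with density proportional to this product, and put $w_j=(\log f)'(y_j+Y_j(t))$. Differentiation and Gaussian integration by parts give
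$$\partial_j\Phi=\tilde Ew_j,\qquad \partial_t\Phi=\tfrac12\sum_{j\ne k}\rho_{jk}\tilde E[w_jw_k].$$

Given $Y_j(t)=v$, the other coordinates are Gaussian with means $t\rho_{jk}v$ and a covariance that does not depend on $v$. By Prékopa's theorem,
$$H_j(v)=E\Big[\prod_{k\ne j}f(y_k+Y_k(t))\,\Big|\,Y_j(t)=v\Big]$$
is log-concave. Hence
$$\tilde E\Big[\sum_{k\ne j}\rho_{jk}w_k\,\Big|\,Y_j(t)=v\Big]=t^{-1}(\log H_j)'(v)$$
is nonincreasing in $v$. So is $w_j$. Two nonincreasing functions of one random variable are nonnegatively correlated, and therefore
$$\partial_t\Phi\ge\tfrac12\langle(\rho-I)\nabla\Phi,\nabla\Phi\rangle. \tag{2.2}$$

Now solve $\dot y=\nabla\Phi(t,y)-z$ backwards from $y(1)=u$. The field is continuous and locally Lipschitz in $y$, and $-(1-t)^{-1}I\le\nabla^2\Phi\le0$ for $t<1$. So the solution exists on all of $[0,1]$. By (2.2),
$$\frac{d}{dt}\Phi(t,y(t))\ge\tfrac12|\nabla\Phi|^2+\tfrac12\langle\rho\nabla\Phi,\nabla\Phi\rangle-\langle z,\nabla\Phi\rangle\ge\tfrac12|\dot y+z|^2-\tfrac12|z|_\rho^2 .$$
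Integration and Jensen's inequality give
$$\Phi(1,u)\ge\sum_j\psi(y_j(0))+\tfrac12|y(0)-u-z|^2-\tfrac12|z|_\rho^2,$$
which proves the claim. ∎

If $f$ is even and $u=z=0$, then (2.1) shows that each infimum is attained at $a=0$. This recovers Šidák's inequality in the form
$$E\prod_jf(Y_j)\ge(Ef(g))^m. \tag{2.3}$$

**Lemma 2.1.** *There is an absolute $p_0>0$ such that, whenever $p(u)\le p_0$:*

*(i) $|\psi^{(k)}(u+a)|\le Cp(u)^{0.99}$ for $|a|\le1$ and $0\le k\le3$.*

*(ii) For $|z|\le1/8$,*
$$\inf_a\{\psi(u+a)+\tfrac12(a-z)^2\}\ge\psi(u)+\tfrac12z^2-(\psi'(u)-z)^2 .$$

**Proof.** Differentiate $p(u+a)=E[(1-f(u+g))e^{ag-a^2/2}]$ in $a$, and use Hölder's inequality with exponents $100/99$ and $100$. This gives the bounds in (i) for $p$. They follow for $\psi=\log(1-p)$ when $p_0$ is small.

For (ii), choose $p_0$ so that the bounds in (i) are at most $1/8$. The function $\chi(a)=\psi(u+a)+a^2/2-az$ is convex, and for $|a|\le1$,
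$$\chi(a)\ge\psi(u)+a(\psi'(u)-z)+a^2/4 .$$
Thus $\chi(\pm1)\ge\chi(0)$, so $\chi$ attains its minimum in $[-1,1]$. Minimizing the quadratic proves (ii). ∎

## 3. Inserting a Gaussian component

In Sections 3–5 we assume $\theta\le\theta_0$ and put
$$K=\ell+\log(1/\theta),\qquad s=2\theta^{-1/2}.$$
Then $e^K=3m/\theta$, $\nu\ge\theta^{-2}$, and $\theta\le\sqrt{K/\nu}\le\theta\sqrt{1+\log(1/\theta)}$.

Let $\Sigma=\operatorname{Cov}(S)$ and $G\sim N(0,\Sigma)$. For $B\ge1$, let $\xi_1,\dots,\xi_n$ be Bernoulli$(B^{-3})$. Take these variables independent of each other and of the $X_i$, and define
$$U_B=B\sum_i\xi_iX_i,\qquad W_B=U_B+\sqrt{1-1/B}\;G .$$
Then $W_1=S$, and the moments of $W_B$ up to order three do not depend on $B$. We use the smooth maximum
$$F_r(x)=r\log\sum_j(e^{x_j/r}+e^{-x_j/r})\ \ge\ \|x\|_\infty .$$
Interpolation with a smooth maximum is a standard tool; see Chernozhukov, Chetverikov and Kato (2013). The idea of matching three moments by a law with a Gaussian component appears in Zhilova (2020) and in Chernozhukov, Chetverikov and Koike (2023).

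Call $B$ *admissible* if $1\le B\le\theta^{-2/5}$ and $(B-1)K\le2\theta^{-9/20}$.

**Proposition 3.1.** *If $B$ is admissible, then $E\|S\|_\infty\le EF_s(W_B)+1$.*

**Proof.** We show that a slow increase of $r$ compensates for the change of $EF_r(W_B)$ with $B$. In this proof we identify $x$ with $(x,-x)\in\mathbb R^{2m}$, so that $F_r(x)=r\log\sum_{j\le2m}e^{x_j/r}$. Fix an admissible $B>1$ and $r\in[\theta^{-1/2},s]$. Write $F=F_r$ and $W=W_B$. Note that
$$B\le r,\qquad B^5\le r^4,\qquad \nu\le\ell r^4. \tag{3.1}$$

*Step 1: derivatives of $F$.* Put $\pi_j=\partial_jF$, $q_j=\pi_j(1-\pi_j)$ and $q=\sum_jq_j\le1$. Then
$$\partial_rF_r=-\sum_j\pi_j\log\pi_j\ge q,\qquad \sum_{j_2,\dots,j_k}|\partial_j\partial_{j_2}\cdots\partial_{j_k}F|\le Cr^{1-k}q_j\quad(2\le k\le9). \tag{3.2}$$
For the second bound, start from $\partial_l\pi_j=r^{-1}\sum_{h\ne j}\pi_j\pi_h(\delta_{jl}-\delta_{hl})$. Each further differentiation sends a monomial $\pi^\alpha$ to $r^{-1}\pi^\alpha(\alpha_l-|\alpha|\pi_l)$. Summed over $l$, the absolute values of these new monomial terms total at most $2|\alpha|\pi^\alpha/r$. Iterating gives (3.2).

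Directly from the definition, $q_j(x+y)\le e^4q_j(x)$ whenever $\|y\|_\infty\le r$.

Let $X_i'$ be independent copies of the $X_i$, and put $W^i=W-B\xi_iX_i$ and $Q=Eq(W)$. Suppose that $y_i,y_i'\in\{X_i,X_i'\}$, that $R_i$ is a random tensor of order $k-2$ with entries in $[-2,2]$, and that $0\le t\le B$. Use (3.2), the bound $2|y_{ij}y_{il}'|\le y_{ij}^2+y_{il}'^2$, and the independence of $W^i$ from $(X_i,X_i')$. This gives
$$\sum_iE\big|\langle\nabla^kF(W^i+tX_i),\,y_i\otimes y_i'\otimes R_i\rangle\big|\le Cr^{1-k}\sum_{i,j}EX_{ij}^2\,Eq_j(W^i)\le Cr^{1-k}\nu Q. \tag{3.3}$$
Every Taylor remainder in Steps 2 and 3 is estimated by (3.3).

*Step 2: the derivative in $B$.* Write $\partial_y$ for the derivative in direction $y$. Differentiating the dilation, the Bernoulli parameter and the Gaussian covariance gives
$$\begin{aligned}B\,\partial_BEF(W)={}&B^{-3}\sum_iE\big[B\partial_{X_i}F(W^i+BX_i)-3F(W^i+BX_i)+3F(W^i)\big]\\&+\frac1{2B}\sum_iE\,\partial_{X_i'}^2F(W).\end{aligned}$$
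Let $A_k=\sum_iE\,\partial_{X_i}^kF(W^i)$ and $A_4'=\sum_iE\,\partial_{X_i'}^2\partial_{X_i}^2F(W^i)$. Expand about $W^i$ and use $EX_i=0$. The two terms on the right become
$$\sum_{k=2}^8\frac{k-3}{k!}B^{k-3}A_k+O(B^6r^{-8}\nu Q)\qquad\text{and}\qquad\frac{A_2}{2B}+\frac{A_4'}{4B^2}+O(r^{-4}\nu Q).$$
The contributions of $A_2$ cancel, and $A_3$ has coefficient zero. By (3.1),
$$|\partial_BEF(W)|\le C\Big(\sum_{k=4}^8B^{k-4}|A_k|+|A_4'|+KQ\Big). \tag{3.4}$$

*Step 3: integration by parts.* Each of $A_4,\dots,A_8,A_4'$ has the form
$$A=\sum_iE\langle\nabla^kF(W^i),T_i\otimes X_i\rangle ,$$
with $T_i=X_i^{\otimes(k-1)}$ or $T_i=X_i\otimes EX_i^{\otimes2}$. Since $EX_i=0$, we may replace $T_i$ by $\bar T_i=T_i-ET_i$. Construct a tensor $G'$ so that $(G,G')$ is centered Gaussian with the covariance of $\sum_i(X_i,\bar T_i)$, independent of the other variables. Set
$$\zeta=B\sum_i\xi_i\bar T_i+\sqrt{1-1/B}\;G'.$$

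We compute $E\langle\nabla^{k-1}F(W),\zeta\rangle$. By a first order expansion, the Bernoulli part contributes
$$B^{-2}\sum_iE\langle\nabla^{k-1}F(W^i+BX_i),\bar T_i\rangle=A/B+O(r^{-k}\nu Q).$$
For the Gaussian part, integrate by parts and then replace $W$ by $W^i$ in the $i$th term. It contributes
$$(1-1/B)\sum_i\big\langle E\nabla^kF(W),E(\bar T_i\otimes X_i)\big\rangle=(1-1/B)A+O(r^{-k}\nu Q).$$
Adding the two contributions and using (3.2), we get
$$|A|\le Cr^{2-k}E[q(W)\|\zeta\|_\infty]+Cr^{-k}\nu Q .$$

The tensor $\zeta$ has at most $(2m)^7$ entries. Each entry $\zeta_J$ has variance at most $\nu$, and its non-Gaussian summands are bounded by $2B$. For $\lambda=\sqrt{K/\nu}$ we have $2B\lambda\le1$, so $Ee^{\pm\lambda\zeta_J}\le e^{\lambda^2\nu}=e^K$. Consequently
$$E\big(\|\zeta\|_\infty-10\sqrt{\nu K}\big)_+\le2(2m)^7\lambda^{-1}e^{-9K}\le1 .$$
Thus $E[q(W)\|\zeta\|_\infty]\le10\sqrt{\nu K}\,Q+1$, and (3.1) gives $|A|\le Cr^{4-k}(KQ+\theta)$.

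*Step 4: compensation.* By (3.4), Step 3 and (3.2), there is an absolute $C_1$ such that
$$|\partial_BEF_r(W_B)|\le C_1(KQ+\theta),\qquad \partial_rEF_r(W_B)\ge Q .$$
Let $r(t)=\theta^{-1/2}+C_1K(t-1)$ for $1\le t\le B$. Admissibility gives $r(t)\le s$. The function $t\mapsto EF_{r(t)}(W_t)$ is continuous and has derivative at least $-C_1\theta$ on $(1,B)$. Hence
$$E\|S\|_\infty\le EF_{r(1)}(W_1)\le EF_s(W_B)+C_1\theta B\le EF_s(W_B)+1 .\qquad∎$$

When $m$ is small, the evenness of $F_s$ allows us to remove the non-Gaussian part altogether.

**Lemma 3.1.** $|EF_s(W_2)-EF_s(G)|\le C\ell m^2/s$.

**Proof.** The function $\bar F(u)=EF_s(u+G/\sqrt2)$ is even. Put two derivatives on $F_s$ and the others on the Gaussian density. For $2\le k\le6$ and $y_1,\dots,y_k$ in the range of $\Sigma$, this gives
$$|\partial_{y_1}\cdots\partial_{y_k}\bar F|\le Cs^{-1}\|y_1\|_\infty\|y_2\|_\infty\prod_{l\ge3}|y_l|_\Sigma. \tag{3.5}$$
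Let $Y_i=2\xi_iX_i$, and let the $Z_i$ be independent centered Gaussian vectors with the same covariances as the $Y_i$. Both lie in the range of $\Sigma$. Put $a_i=E|Y_i|_\Sigma^2=E|Z_i|_\Sigma^2$, so that $\sum_ia_i\le m$. By the Cauchy-Schwarz inequality and Gaussian moment bounds, $E[\|Z_i\|_\infty^k|Z_i|_\Sigma^2]\le C\ell a_i$ for $k=1,2$. The same bound is immediate for $Y_i$.

Let $V_i=\sum_{h<i}Y_h+\sum_{h>i}Z_h$ and $\phi_i(u)=E\,\partial_{Y_i}^3\bar F(u)$. Replacing one summand at a time, and using (3.5) with $k=4$, gives
$$EF_s(W_2)-EF_s(G)=\tfrac16\sum_iE\phi_i(V_i)+O(\ell m/s).$$
Since $\phi_i$ is odd, $E\phi_i(\sum_{h\ne i}Z_h)=0$. By (3.5) with $k=6$,
$$|\partial_y^3\phi_i|\le Cs^{-1}a_i\|y\|_\infty|y|_\Sigma^2 .$$
A second round of replacements therefore gives $|E\phi_i(V_i)|\le C\ell s^{-1}a_i\sum_ha_h$. Summing over $i$ completes the proof. ∎

## 4. Tail estimates for one coordinate

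Fix an admissible $B$, and write $W=W_B$, $U=U_B$ and $\sigma^2=(1-1/B)\nu$. Let $\Gamma$ be an independent centered Gumbel variable, so that $P(\Gamma\le t)=\exp(-e^{-t-\gamma})$ with $\gamma$ Euler's constant. Define
$$x_*=2\sqrt{\nu K},\qquad \varepsilon=\varepsilon(x)=\theta+\frac{x^2}{\nu^2\theta},\qquad \omega(t)=\min(t,1/t),$$
$$N(x)=\sum_jP(|S_j|>x),\qquad N_\Pi(x)=mP(|\Pi|>x).$$
On $[0,x_*]$ we have $\max(\nu^{-1/2},x/\nu)\le\varepsilon\le C\theta\log(1/\theta)$.

The next lemma combines exponential tilting with the Berry-Esseen theorem. This is the method of Cramér; compare Talagrand (1995).

**Lemma 4.1.** *The following hold for $0\le x\le x_*$ and for either sign.*

*(i) $P(\pm W_j+s\Gamma>x)\le(1+C\varepsilon)P(\pm S_j>x)$.*

*(ii) $P(|S_j|>x)\le(1+C\varepsilon)P(|\Pi|>x)$.*

*(iii) If $B\le2$, $x\ge\sqrt\nu$ and $\Delta\ge0$, then*
$$P(\pm U_j>x-\Delta)\le C\exp\Big(\frac{2x\Delta}{\nu}-\frac{x^2\sigma^2}{4\nu^2}\Big)P(\pm S_j>x).$$

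*(iv) $N(x)\ge cm\,e^{-Cx^2/\nu}$, and $\int_0^{x_*}\varepsilon(t)\,\omega(N(t))\,dt\le C$. The same is true of $N_\Pi$.*

*(v) $\int_{x_*}^\infty P(V>t)\,dt\le1/m$ for $V=\pm S_j$ and $V=\pm W_j+s\Gamma$.*

**Proof.** Let $V$ be one of $\pm S_j$, $\pm\Pi$, $\pm W_j+s\Gamma$. Put $\Lambda_V(\lambda)=\log Ee^{\lambda V}$, and let $E_\lambda$ denote expectation under the tilted law with density $e^{\lambda V-\Lambda_V(\lambda)}$.

For $0\le\lambda\le2x_*/\nu$, both $\lambda B$ and $\lambda s$ are at most $1/2$. Under the tilted law, $V$ is then a sum of independent terms whose centered third absolute moments total at most $C\nu$. Indeed $\sum_iE|B\xi_iX_{ij}|^3\le\nu$ and $s^3\le\nu$, and Gaussian and Poisson variables can be divided into small independent pieces. So $|\Lambda_V'''|\le C\nu$. Since $\Lambda_V''(0)=\nu+O(s^2)$,
$$\Lambda_V''(\lambda)=\nu\{1+O(\theta+\lambda)\}. \tag{4.1}$$
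In particular $\Lambda_V(\lambda)\le\nu\lambda^2$. With $\lambda=\sqrt{K/\nu}$, the integral in (v) is at most $\lambda^{-1}e^{-K}\le1/m$. This proves (v).

Let $y=x/\sqrt\nu$ and $J(t)=E[e^{-tg}1\{g>0\}]$. For $t\ge0$, the function $J(t)$ decreases, $tJ(t)$ increases, and $J(t)\asymp1/(1+t)$. Take any $\lambda=(x/\nu)(1+O(\varepsilon))$, and put
$$\tau^2=\Lambda_V''(\lambda),\qquad a=(\Lambda_V'(\lambda)-x)/\tau .$$
By (4.1), $\lambda\tau-a=y(1+O(\varepsilon))$. The function $t\mapsto e^{-\lambda t}1\{t>0\}$ has total variation at most $2$. The Berry-Esseen theorem therefore gives
$$E_\lambda[e^{-\lambda(V-x)}1\{V>x\}]=e^{-a^2/2}J(\lambda\tau-a)+O(\nu^{-1/2}).$$
Using the properties of $J$ and $(1+y)\nu^{-1/2}\le2\varepsilon$, we obtain
$$P(V>x)=e^{\Lambda_V(\lambda)-\lambda x}J(y)\{e^{-a^2/2}+O(\varepsilon)\}. \tag{4.2}$$
By (4.1), one permitted choice is the solution $\lambda_V$ of $\Lambda_V'(\lambda)=x$. For it, $a=0$.

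(i) It suffices to treat the plus sign. Take $\lambda=\lambda_{S_j}$. We have
$$\Lambda_{W_j}(\lambda)=\sum_i\log(1+d_i)+\tfrac12(1-1/B)\nu\lambda^2,\qquad d_i=\sum_{k\ge2}\frac{B^{k-3}\lambda^kEX_{ij}^k}{k!}.$$
Here $0\le d_i\le\lambda^2$ and $\partial_Bd_i=\{-\lambda^2/(2B^2)+O(\lambda^4)\}EX_{ij}^2$. The quadratic terms cancel, so $|\partial_B\Lambda_{W_j}(\lambda)|\le C\nu\lambda^4$. Since $\nu\lambda^2\le16K$, admissibility gives
$$\Lambda_{W_j+s\Gamma}(\lambda)-\Lambda_{S_j}(\lambda)\le C(B-1)\nu\lambda^4+Cs^2\lambda^2\le C\lambda^2/\theta\le C\varepsilon. \tag{4.3}$$
Now apply (4.2) to both variables with this $\lambda$.

(ii) Take $\lambda=\log(1+x/\nu)$. For $V=\Pi$ we have $a=0$. For $V=-\Pi$ we have $a^2\le C\nu\lambda^4$, while $Ee^{-\lambda\Pi}/Ee^{\lambda\Pi}\le e^{-\nu\lambda^3/3}$. Since $\nu\lambda^4e^{-\nu\lambda^3/3}\le C\lambda\le C\varepsilon$, adding the two tails in (4.2) gives
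$$P(|\Pi|>x)=2e^{-\lambda x}J(y)\,E\cosh(\lambda\Pi)\,\{1+O(\varepsilon)\}.$$
By (4.2), the corresponding upper bound holds for $S_j$. It remains to compare the two hyperbolic cosines. Put
$$\beta_0=\sum_iE(\cosh\lambda X_{ij}-1),\qquad\beta_1=\sum_iE(\sinh\lambda X_{ij}-\lambda X_{ij}).$$
Then $\beta_0\le\nu(\cosh\lambda-1)$, $|\beta_1|\le\nu(\sinh\lambda-\lambda)$, and $Ee^{\pm\lambda S_j}\le e^{\beta_0\pm\beta_1}$. Therefore
$$E\cosh(\lambda S_j)\le e^{\beta_0}\cosh\beta_1\le E\cosh(\lambda\Pi).$$

(iii) Again take the plus sign and $\lambda=\lambda_{S_j}$. By (4.3), $\Lambda_{U_j}(\lambda)\le\Lambda_{S_j}(\lambda)-\lambda^2\sigma^2/2+C$. Since $B\le2$, the tilted variance of $U_j$ is at least $\nu/4$. The Berry-Esseen theorem gives, for every real $t$,
$$P(U_j>t)\le Ce^{\Lambda_{U_j}(\lambda)-\lambda t}/(\lambda\sqrt\nu).$$
For $y\ge1$ we have $1/(\lambda\sqrt\nu)\le CJ(y)$. Take $t=x-\Delta$ and compare with (4.2) for $S_j$.

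(iv) Put $I_V=\lambda_Vx-\Lambda_V(\lambda_V)$, so that $dI_V/dy=\lambda_V\sqrt\nu\asymp y$. Define $z=z(y)$ by
$$e^{-z}=\frac1{2m(1+y)}\sum_j\big(e^{-I_{S_j}}+e^{-I_{-S_j}}\big).$$
Then $z(0)=0$ and $dz/dy\asymp1+y$, so $1+z\asymp(1+y)^2$. By (4.2), $N\asymp me^{-z}$. This proves the lower bound on $N$ and shows that $\omega(N)\le Ce^{-|z-\ell|}$. Moreover,
$$\varepsilon\,dx=\frac{\ell+y^2}{\sqrt\ell}\,dy\le C\frac{\ell+z}{\sqrt{\ell(1+z)}}\,dz\le C\sqrt{1+|z-\ell|}\,dz .$$
Hence the integral is bounded. The same argument applies to $N_\Pi$. ∎

## 5. Proof of the theorems for $\theta\le\theta_0$

We begin with an elementary inequality. Suppose that $p_j,\bar p_j\in[0,1]$ and $p_j\le(1+\eta)\bar p_j$, where $\eta\ge0$. Let $t=\sum_j\bar p_j$. Then
$$\prod_j(1-\bar p_j)-\prod_j(1-p_j)\le\eta\sum_j\bar p_j\prod_{k\ne j}(1-\bar p_k)\le\eta te^{1-t}\le C\eta\,\omega(t). \tag{5.1}$$
For the first step, replace $p_j$ by $\max(p_j,\bar p_j)$ and change one factor at a time.

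Together with Lemma 4.1(ii), (iv) and (v), this gives $E\|S^*\|_\infty\le\mathcal P(m,\nu)+C$. So it suffices to prove Theorem 1.2.

For an admissible $B$, let $M=\max_{j,\pm}(\pm W_j+s\Gamma_{j\pm})$, where the $\Gamma_{j\pm}$ are $2m$ independent copies of $\Gamma$. Given $W$, the variable $M$ has the law of $F_s(W)+s\Gamma$. Hence $EM=EF_s(W)$. Also
$$P(M\le x)=E\prod_jf_x(W_j),\qquad f_x(w)=\exp\{-2e^{-\gamma-x/s}\cosh(w/s)\}.$$
The function $f_x$ is even and satisfies the assumptions of Section 2.

For $0\le x\le x_*$, write $N=N(x)$ and $p_j=1-Ef_x(W_j)$. By Lemma 4.1(i),
$$p_j\le(1+C\varepsilon)P(|S_j|>x),\qquad\text{so}\qquad\sum_jp_j\le2N .$$

**Lemma 5.1.** *Suppose that*
$$P(M\le x)\ge\prod_j(1-p_j)-C\theta\,\omega(N) \tag{5.2}$$
*for every $x\in[0,x_*]$ with $\theta\le N\le3\log(1/\theta)$. Then $EF_s(W)\le E\|S^*\|_\infty+C$.*

**Proof.** If $N<\theta$, then (5.2) holds anyway, because
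$$P(M\le x)\ge1-\sum_jp_j\ge\prod_j(1-p_j)-4N^2 .$$
If $N>3\log(1/\theta)$, then $P(\|S^*\|_\infty\le x)\le e^{-N}\le C\theta\,\omega(N)$. Using (5.1) when $N\le3\log(1/\theta)$, we conclude that on all of $[0,x_*]$,
$$P(M>x)\le P(\|S^*\|_\infty>x)+C\varepsilon\,\omega(N).$$
Integrate, and apply Lemma 4.1(iv) and (v). ∎

We now choose $B$ according to the size of $m$.

**Case 1: $m\le\theta^{-2/9}$.** Take $B=2$, which is admissible. The vector $S^*$ is itself a sum of $nm$ independent vectors, each supported on one coordinate. Let $W^*$ and $G^*$ be built from these summands as in Section 3. Both have independent coordinates.

Since $\ell m^2/s\le\ell\theta^{1/18}$ and $\ell\le C\log(1/\theta)$, the error in Lemma 3.1 is at most $1$. Applying (2.3) to $w\mapsto f_x(\sqrt\nu\,w)$ for every real $x$ gives $EF_s(G)\le EF_s(G^*)$. Thus
$$EF_s(W)\le EF_s(G)+1\le EF_s(G^*)+1\le EF_s(W^*)+2 .$$
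For $W^*$, inequality (5.2) holds with no error term. Lemma 5.1 applied to $W^*$, together with Proposition 3.1, proves Theorem 1.2 in this case.

In the two remaining cases we prove (5.2) directly. By Lemma 5.1 and Proposition 3.1, this suffices. Fix $x\in[0,x_*]$ with $\theta\le N\le3\log(1/\theta)$. Then $\omega(N)\ge\theta$, so errors of size $O(\theta^2)$ are allowed in (5.2). We apply Proposition 2.1 conditionally on $U$, with
$$f(w)=f_x(\sigma w),\qquad\rho=\Sigma/\nu,\qquad u=U/\sigma .$$
In the notation of Section 2, $p_j=Ep(u_j)$.

**Case 2: $\ell\ge\theta^{-1/20}$.** Take $B=1+\theta^{-1/20}/\ell\le2$. This is admissible because $K\le2\ell$. Also $\sigma^2\ge\frac12\theta^{-2-1/20}$.

Let $\mathcal E=\{\max_jp(u_j)\le\theta^4\}$. On $\mathcal E$, Proposition 2.1 and Lemma 2.1 with $z=0$ give
$$\log P(M\le x\mid U)\ge\sum_j\{\psi(u_j)-Cp(u_j)^{1.98}\}\ge-(1+\theta^3)\sum_jp(u_j).$$
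By Jensen's inequality,
$$P(M\le x)\ge e^{-(1+\theta^3)\sum_jp_j}-P(\mathcal E^c)\ge\prod_j(1-p_j)-2\theta^3N-P(\mathcal E^c).$$

It remains to bound $P(\mathcal E^c)$. Since $s\le\sigma/2$, the exponential Markov inequality gives
$$p(t)\le2P(\sigma g+s\Gamma>x-\sigma|t|)\le Ce^{|t|-x/\sigma}.$$
So on $\mathcal E^c$, some $|U_j|$ exceeds $x-5\sigma\log(1/\theta)$.

By Lemma 4.1(iv), the conditions $N\le3\log(1/\theta)$ and $\ell\ge\theta^{-1/20}$ force $x\ge c\sqrt{\nu\ell}\ge\sqrt\nu$. Hence $R=x\sigma/\nu\ge c\theta^{-1/40}$. Lemma 4.1(iii) now yields
$$P(\mathcal E^c)\le CN\exp\{10R\log(1/\theta)-R^2/4\}\le\theta^2 .$$
This proves (5.2).

**Case 3: $m>\theta^{-2/9}$ and $\ell<\theta^{-1/20}$.** Take $B=\theta^{-2/5}$. This is admissible because $K\le2\theta^{-1/20}$. Put $\delta=1/(B-1)$. The vector $u$ has covariance $\delta\rho$, so it lies in the range of $\rho$. Moreover,
$$E|u|_\rho^2=\delta\operatorname{rank}\rho\le\delta m=E|u|^2,\qquad Eu_j^4\le3\delta^2+CB/\nu\le C\delta^2. \tag{5.3}$$
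Let $\mathcal E=\{\|u\|_\infty\le1\}$. Since $B^2\le\sqrt\nu$, Bernstein's inequality gives $P(\mathcal E^c)\le2me^{-cB}$.

The function $\psi$ is even and concave, so $p(0)\le\min_jp_j\le2N/m$. By Lemma 2.1(i), $\psi$ and its first three derivatives are bounded on $[-1,1]$ by
$$\eta=C(N/m)^{0.99}\le\min(p_0,1/8).$$
With $\kappa=\psi''(0)$, it follows that $|\psi'(t)-\kappa t|\le\eta t^2$ for $|t|\le1$.

This time we take $z=\kappa u$ in Proposition 2.1. Put $\tilde u_j=\min(|u_j|,1)$. Lemma 2.1(ii) shows that $P(M\le x\mid U)\ge e^H$ on $\mathcal E$, where
$$H=\sum_j\{\psi(\tilde u_j)-\eta^2u_j^4\}+\tfrac12\kappa^2\big(|u|^2-|u|_\rho^2\big).$$
By (5.3), the last term has nonnegative expectation.

Let $d_j=\psi(\tilde u_j)-\psi(0)$, which lies in $[-\eta u_j^2,0]$. Since $\psi(u_j)\le\psi(\tilde u_j)$,
$$\log(1-p_j)=\log Ee^{\psi(u_j)}\le\psi(0)+E(e^{d_j}-1)\le E\psi(\tilde u_j)+C\eta^2\delta^2 .$$
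Writing $H_0=\sum_j\log(1-p_j)$, we obtain $EH\ge H_0-Cm\eta^2\delta^2$.

The event $\mathcal E^c$ contributes little. We have $H\le|u|^2$. Also $p_j\le\eta+P(\mathcal E^c)\le1/2$, so $-m\le H_0\le0$. As $m\le\exp(\theta^{-1/20})$,
$$E[(1+H-H_0)1_{\mathcal E^c}]\le Cm\,P(\mathcal E^c)^{1/2}\le\theta^2 .$$
Therefore
$$P(M\le x)\ge E[e^H1_{\mathcal E}]\ge e^{H_0}E[(1+H-H_0)1_{\mathcal E}]\ge\prod_j(1-p_j)-Cm\eta^2\delta^2-\theta^2 .$$
Finally, since $m>\theta^{-2/9}$ and $N\le3\log(1/\theta)$,
$$m\eta^2\delta^2\le CN^{1.98}m^{-0.98}\theta^{0.8}\le CN^{1.98}\theta^{1.01}\le C\theta\,\omega(N).$$
This proves (5.2), and with it both theorems for $\theta\le\theta_0$. ∎

## 6. Proof of the theorems for $\theta>\theta_0$

In this range the relevant tails halve over a bounded distance, and a union bound is enough. The number $\theta_0$ is now fixed, and constants may depend on it. Put $\alpha=\theta_0/10$, so that $3m\ge e^{100\alpha^2\nu}$. We keep the definitions of $N$, $N_\Pi$, $\omega$ and $\Lambda_V$ from Section 4.

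**Lemma 6.1.** *There is a constant $D$ such that the following hold for $V=\pm S_j$ and $V=\pm\Pi$.*

*(i) $P(V>x+D)\le\frac12P(V>x)$ for all $x\ge\alpha\nu$.*

*(ii) $P(V>\alpha\nu)\ge\frac12e^{-24\alpha^2\nu}$ if $\nu\ge D$.*

**Proof.** (i) Consider any tilt $\lambda\ge0$, and put $\tau^2=\Lambda_V''(\lambda)$. The Berry-Esseen error under the tilted law is at most $C/\tau$. Hence every interval of length one has tilted probability at most $C/(1+\tau)$.

There is also an absolute $D_0$ such that the open interval of radius $D_0$ about the tilted mean has tilted probability at least $c/(1+\tau)$. This follows from Chebyshev's inequality if $\tau\le D_0/2$, and from the Berry-Esseen bound otherwise.

Take $D>2D_0$. We may assume that $P(V>x+D)>0$. Then some $\lambda$ satisfies $\Lambda_V'(\lambda)=x+D_0$. Since $\Lambda_V'(\lambda)\le\nu(e^\lambda-1)$, we have $e^\lambda\ge1+\alpha$. Undoing the tilt gives
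$$\frac{P(V>x+D)}{P(V>x)}\le C\sum_{k\ge0}(1+\alpha)^{-(D+k-2D_0)} .$$
This is at most $1/2$ for large $D$.

(ii) We have $e^{-2\lambda}\nu\le\Lambda_V''(\lambda)\le e^{2\lambda}\nu$. So for $\lambda=4\alpha$, the tilted mean lies in $[3\alpha\nu,5\alpha\nu]$. For large $\nu$, Chebyshev's inequality shows that $(\alpha\nu,6\alpha\nu)$ has tilted probability at least $1/2$. Undo the tilt and use $\Lambda_V\ge0$. ∎

Part (ii), with $3m\ge e^{100\alpha^2\nu}$, gives the first bound below. Part (i) gives the second, on summing two geometric series:
$$\int_0^{\alpha\nu}e^{-N(x)}dx\le\alpha\nu e^{-N(\alpha\nu)}\le C,\qquad\int_{\alpha\nu}^\infty\omega(N(x))\,dx\le4D. \tag{6.1}$$
Both bounds also hold for $N_\Pi$. We combine them with the elementary inequality
$$\min(1,t)-(1-e^{-t})\le\min\{e^{-t},\omega(t)\},\qquad t\ge0. \tag{6.2}$$

We have $P(\|S\|_\infty>x)\le\min\{1,N(x)\}$ and $P(\|S^*\|_\infty>x)\ge1-e^{-N(x)}$. Theorem 1.2 follows on integrating the difference.

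For Theorem 1.1 we use Theorem 1.1 of Bentkus (2004). It bounds $P(\pm S_j\ge x)$ by $e^2/2$ times the log-linear interpolation of $P(\Pi\ge x)$ between its jump points. In particular,
$$P(\pm S_j\ge x)\le\tfrac{e^2}2P(\Pi>x-1)\qquad\text{for all }x .$$
For $x\ge\alpha\nu$, Lemma 6.1(i) then gives
$$P(\|S\|_\infty>x+1+3D)\le e^2mP(\Pi>x+3D)\le N_\Pi(x).$$
On the other hand, $P(\max_j|\Pi_j|>x)\ge1-e^{-N_\Pi(x)}$ for all $x\ge0$. By (6.1) and (6.2),
$$E\|S\|_\infty\le1+3D+\mathcal P(m,\nu)+C .$$
This completes the proof of both theorems. ∎

## 7. Comparisons with earlier results

**1. Bounds that use only the marginals.** Fix $m\ge2$ and let $\nu\to\infty$. After division by $b\sqrt\nu$, the bound (1.2) tends to $\sqrt{6\log(1+m)}$, and that of Boucheron, Lugosi and Massart tends to $\sqrt{2\log(2m)}$.

The best bound based on the marginal laws alone is $\int_0^\infty\min\{1,\sum_jP(|S_j|>x)\}\,dx$; see Lai and Robbins (1976). For Poisson marginals, its normalized limit is $\int_0^\infty\min\{1,mP(|g|>y)\}\,dy$. The bound of Theorem 1.1 has the limit
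$$\int_0^\infty\{1-P(|g|\le y)^m\}\,dy,$$
which is strictly smaller than all three. Each of the three therefore exceeds the true supremum by order $b\sqrt\nu$. Theorem 1.1 exceeds it by at most $Cb$, for every $m$ and $\nu$.

**2. Gaussian approximation.** Chernozhukov, Chetverikov, Kato and Koike (2026) and Lopes and Masini (2026) give Gaussian approximations over rectangles without covariance restrictions. These can be combined with Šidák's inequality, but the error of a comparison with a Gaussian maximum must grow with $m$. Indeed, for fixed $\nu$, the quantity $\mathcal P(m,\nu)$ has order $\log m/\log\log m$, while the Gaussian maximum has order $\sqrt{\log m}$.

**3. The additive term is needed.** Let $\epsilon_1,\epsilon_2$ be independent random signs. For $S=\epsilon_1$ we have $E|S|=1>2/e=\mathcal P(1,1)$. For $S=(\epsilon_1+\epsilon_2,\epsilon_1-\epsilon_2)$ we have $E\|S\|_\infty=2$ and $E\|S^*\|_\infty=3/2$. Thus $Cb$ cannot be omitted from either theorem. We have not tried to compute $C$.

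**4. Fixed sample size.** Like Bennett's inequality, Theorem 1.1 is uniform in $n$. For a fixed $n\ge\nu$, Theorem 1.2 shows that summands with independent coordinates come within $Cb$ of the worst case under (1.1). To equalize the variances without changing $n$, replace $X_{ij}$, with a suitable probability depending on $j$, by a $\pm b$-valued variable with conditional mean $X_{ij}$. This can only increase $E\|S\|_\infty$. We leave open whether Theorem 1.2 itself holds for unequal variances.

## References

Basu, S. and Kuchibhotla, A. K. (2025). Maximal inequalities for independent random vectors. arXiv:2504.17885.

Bentkus, V. (2004). On Hoeffding's inequalities. *Ann. Probab.* **32**, 1650–1673.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chang, W. (2026). Worst-case maximal inequalities for heavy-tailed random vectors. arXiv:2607.00261.

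Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* **41**, 2786–2819.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Chernozhukov, V., Chetverikov, D. and Koike, Y. (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *Ann. Appl. Probab.* **33**, 2374–2425.

Lai, T. L. and Robbins, H. (1976). Maximally dependent random variables. *Proc. Natl. Acad. Sci. USA* **73**, 286–288.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Mulgund, A. (2026). Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.

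Nakamura, S. and Tsuji, H. (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. Preprint.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62**, 626–633.

Talagrand, M. (1995). The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* **31**, 689–702.

van de Geer, S. and Lederer, J. (2013). The Bernstein-Orlicz norm and deviation inequalities. *Probab. Theory Related Fields* **157**, 225–250.

Wellner, J. A. (2017). The Bennett-Orlicz norm. arXiv:1703.01721.

Zhilova, M. (2020). Nonclassical Berry–Esseen inequalities and accuracy of the bootstrap. *Ann. Statist.* **48**, 1922–1939.
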